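\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Trading Width for Data: How Far Feature Selection Gets Without Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A very wide frozen network can imitate feature learning by reweighting the features it already has. We determine how much data this saves. With inputs on the sphere in dimension \(d\) and \(H\) frozen random features of any depth, learning the degree \(k\) part of a target with a few relevant directions takes on the order of \(d^k/(\log H)^{k-1}\) examples. No convex penalty that treats the features symmetrically does better, and an elastic net attains this rate at every width from \(d^{k+\delta}\) to \(\exp(d^{1-\delta})\). For bias-free two-layer networks, nonconvex rules such as best subset selection can save at most one more factor of \(\log H\). Both the upper and the lower bounds come from converting a motion of the features into a reweighting of the last layer.
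\end{abstract}

\section{Introduction}

Random feature models \cite{rr} train only their last layer. Under a ridge penalty, their limits are well understood. Learning a degree \(k\) component in dimension \(d\) takes about \(d^k\) examples, even if it depends on a single direction, and extra width stops helping once it comfortably exceeds the sample size \cite{gmmm,mmm}. Networks that train their features can learn a polynomial of one direction from \(d\,\mathrm{polylog}(d)\) examples \cite{losw}.

Sernau \cite{sernau} observed that at infinite width, any flow of the feature distribution can be exchanged for a multiplicative update to the last layer. So the useful features are already present at initialization. That is a statement about what a frozen model can express. Can a finite training set find those features?

The natural way to try is to replace ridge with a penalty that selects. This is the proposal behind sparse random features \cite{yen,hashemi} and the \(\ell_p\) models of Celentano, Misiakiewicz and Montanari \cite{cmm}. When every possible neuron is available, an \(\ell_1\) penalty does adapt to low-dimensional structure \cite{bach}.

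With sampled neurons, much less is known. There are upper bounds in terms of a norm of the target \cite{clw}. There are lower bounds from counting dimensions \cite{gmmm,ys}, but these say nothing once the model is wide enough to express the target. Exact results for general penalties take the width and sample size proportional to \(d\) \cite{bosch}. At scale \(d^2\), Wen et al.\ \cite{wen} leave penalties that are not strongly convex to future work. To our knowledge, the basic question has remained open: how many examples does the best penalty need at a given width?

We'll show that for symmetric convex penalties the answer is
\[
n\asymp \frac{d^k}{(\log H)^{k-1}}.
\]
Selection does beat ridge, but changing the exponent of \(d\) takes a width exponential in a power of \(d\).

The proof puts a price on Sernau's exchange. A pool of \(H\) Gaussian neurons can imitate a motion of length about \(\sqrt{\log H}\). Aimed at the target, this motion expresses it with total weight \((d/\log H)^{k/2}\). Aimed at the training inputs, it memorizes any labels with total weight \(\sqrt{n/\log H}\). The penalty takes whichever is cheaper, and the two costs cross at the sample size above.

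Comparing against a cheap memorizer is an idea used by Ardeshir, Hsu and Sanford \cite{ahs}, and low-weight memorizers were built by Bubeck et al.\ \cite{belm}. Both choose their neurons freely and consider one norm. Ours must use the neurons that were sampled, and must be cheap for every penalty at once.

\section{Notation: Defining a Frozen Model}

Let \(x_1,\dots,x_n\) be independent and uniform on the unit sphere of \(\R^d\). For functions on the sphere, \(\ip{\cdot}{\cdot}\) and \(\|\cdot\|\) refer to \(L^2\) of the uniform probability measure. \(P_j\) projects onto spherical harmonics of degree \(j\), so \(P_{<k}\) projects onto polynomials of degree less than \(k\). We write \(\|\cdot\|_p\) for vector norms, \(\|\cdot\|_{L^q}\) for norms of random variables, and \(\|\cdot\|\) for the operator norm of a matrix.

The model is
\[
f_M=\sum_{h=1}^H M_h\,g_h,\qquad M\in\R^H,
\]
where \(g_h=g_{\omega_h}\) and the frozen parameters \(\omega_h\) are i.i.d.\ and independent of the data. The sorted magnitudes of \(M\) are \(M_{(1)}\ge\dots\ge M_{(H)}\), and \(M_{(H+1)}=0\).

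Put \(L=\log H\). Throughout, \(\delta\in(0,1)\) is fixed, \(d\to\infty\), and \(2\le L\le d^{1-\delta}\). Constants \(C,c>0\) may depend on anything declared fixed, but never on \(d\), \(n\), \(H\) or the penalty.

\subsection{Deep frozen features are functions of a Gaussian process}

Fix a \(1\)-Lipschitz activation \(\sigma\) that is not affine. Fix a series \(\kappa(t)=\sum_j\kappa_jt^j\) with \(\kappa_j\ge0\), \(\kappa_1>0\) and \(\kappa(1)=1\). We take
\[
g_\omega(x)=\sigma\Big(\sqrt{\kappa_0}\,b+\sum_{j\ge1}\sqrt{\kappa_j}\,\ip{W_j}{x^{\otimes j}}\Big),
\]
where all entries of \(\omega=(b,W_1,W_2,\dots)\) are independent standard Gaussians.

The choice \(\kappa(t)=t\) is a two-layer network. Other choices give the last hidden layer of a fully connected network of any fixed depth whose earlier layers are infinitely wide \cite{dfs}.

It helps to separate out the shared offset \(b\). Write
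\[
g_\omega(x)=\sigma_b(Z(x)),\qquad \sigma_b(t)=\sigma\big(\sqrt{\kappa_0}\,b+\sqrt{1-\kappa_0}\,t\big).
\]
Here \(Z\) is a Gaussian process independent of \(b\), with covariance \(\bar\kappa(x\cdot x')\) for \(\bar\kappa=(\kappa-\kappa_0)/(1-\kappa_0)\).

\subsection{Selecting features means minimizing a penalty}

\begin{defn}[Penalties]
A \emph{convex penalty} is a convex function \(R:\R^H\to[0,\infty)\) that vanishes exactly at \(0\) and is invariant under permutations and sign changes. A \emph{monotone penalty} is any real function with \(R(M')<R(M)\) whenever \(M\ne0\) and \(M'_{(i)}\le\frac12M_{(i+1)}\) for all \(i\).
\end{defn}

Convex penalties include the Lasso, all \(\ell_p\) norms, elastic nets and sorted \(\ell_1\) norms. They are monotone, since \(R(M')\le R(M/2)\le R(M)/2\). So is \(\sum_h\varrho(|M_h|)\) for any nondecreasing \(\varrho\) vanishing exactly at \(0\). This covers the support size and \(\ell_p\) for \(p<1\).

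\begin{defn}[Selection]
\(M'\) \emph{interpolates} \(z\in\R^n\) if \(f_{M'}(x_i)=z_i\) for all \(i\). We say \(M\) is \emph{selected by \(R\) against \(z\)} if \(R(M)\le R(M')\) for every \(M'\) that interpolates \(z\).
\end{defn}

A minimizer of any training loss plus a positive multiple of \(R\) is selected against its own training predictions. If the loss is smallest at a perfect fit, it is also selected against the labels. So are minimum-penalty interpolants and hard-margin classifiers.

We measure the size of \(z\) by the empirical moment
\[
|z|=\Big(\frac1n\sum_i|z_i|^{2/\delta}\Big)^{\delta/2}\le\|z\|_\infty .
\]

\section{What a Pool of Frozen Neurons Can Do}

We need to know how well the pool can match a fixed function, and how cheaply it can memorize. The four lemmas of this section are proved in the appendix.

\begin{lem}\label{lucky}
Fix \(k\ge1\). If \(\|\phi\|=1\), \(P_{<k}\phi=0\) and \(2\le q\le2d^{1-\delta}\), then
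\[
\|\ip{g_\omega}{\phi}\|_{L^q}\le C(q/d)^{k/2}.
\]
\end{lem}

Taking \(q=L\), even the luckiest neuron has correlation of order at most \((L/d)^{k/2}\) with \(\phi\). The same estimate shows that the high degree parts of different neurons are almost orthogonal.

\begin{lem}\label{orth}
For every fixed \(K\) there is a fixed \(m\) such that, with probability \(1-o(1)\),
\[
\Big|\,\|P_{\ge m}f_M\|^2-\sum_hM_h^2\|P_{\ge m}g_h\|^2\Big|\le d^{-K}\|M\|_1^2\quad\text{for all }M,
\]
and \(\max_h\|P_{\ge m}g_h\|\le2\). If \(\kappa_0=0\), then also \(\min_h\|P_{\ge m}g_h\|\ge c\).
\end{lem}

For memorization we use the exchange from \cite{sernau}. To first order, moving a density \(\pi\) along a field \(V\) multiplies it by \(1-\nabla\cdot V-V\cdot\nabla\log\pi\). In a two-layer network, push each neuron along the training input \(x_i\) with \(V=u_i\chi(W_1\cdot x_i)x_i\). The multiplier is
\[
1+u_i\psi(W_1\cdot x_i),\qquad \psi(t)=t\chi(t)-\chi'(t).
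\]
If \(\psi\) has no low degree part, this changes the output at \(x_i\) and hardly touches the other training points. We multiply these factors over \(i\), truncating the product so that it stays nonnegative and has low degree. The result is a reweighting with a small second moment, which certifies that many neurons were already doing what the push asked of them.

To state this, let
\[
K_r=\{u\in\R^n:\|u\|_\infty\le1,\ \|u\|_2^2\le r\},\qquad N_r(\lambda)=\max_{u\in K_r}\lambda\cdot u.
\]

\begin{lem}\label{tail}
Let \(d\le n\le d^{1/\delta}\). There is a constant \(C_0\ge2\) such that, with probability \(1-o(1)\) over the inputs, all \(\lambda\in\R^n\) and \(1\le r\le d^{1-\delta}\) satisfy
\[
\Pr_\omega\Big(\Big|\sum_i\lambda_ig_\omega(x_i)\Big|\ge cN_r(\lambda)\Big)\ge4e^{-C_0r}.
\]
\end{lem}

For independent signs in place of \(g_\omega(x_i)\), this is Montgomery-Smith's inequality \cite{ms}, whose splitting into blocks we borrow. Our variables are dependent, since there may be \(d^{100}\) of them and only \(d\) underlying Gaussians.

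A duality argument from the study of random polytopes \cite{lprt,gkkmr} turns the tail bound into a memorizer at every level of sparsity. For the rest of this section and the next, assume
\begin{equation}\label{regime}
d\le n\le d^{1/\delta},\qquad H\ge n^{1+\delta},
\end{equation}
and write \(r(s)=\log(eH/s)\).

\begin{lem}\label{mem}
With probability \(1-o(1)\), for every \(z\in\R^n\) and every integer \(n\le s\le H\), some \(M\) with at most \(2s\) nonzero entries interpolates \(z\) and satisfies
\[
\|M\|_1\le B(s),\qquad\|M\|_\infty\le\frac{B(s)}s,\qquad\text{where } B(s)=C|z|\sqrt{\frac n{r(s)}}.
\]
\end{lem}

\section{The Limits of Feature Selection}

Any last layer that correlates with a degree \(k\) function needs large weights, because each neuron contributes so little. We show that when data is scarce, a memorizer fits underneath those weights, so the penalty would not have chosen them.

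\begin{thm}\label{lower}
Assume \eqref{regime} and fix \(k\ge1\). Let \(\phi\) be nonrandom, with \(\|\phi\|=1\) and \(P_{<k}\phi=0\). For \(A\ge1\), with probability at least \(1-1/A-o(1)\), the following hold simultaneously for all \(z\), all \(R\), and all \(M\) selected by \(R\) against \(z\).
\begin{enumerate}
\item[(a)] If \(R\) is a convex penalty, then
\[
|\ip{f_M}{\phi}|\le CA\,|z|\sqrt{nL^{k-1}/d^k}.
\]
\item[(b)] If \(R\) is a monotone penalty, then
\[
|\ip{f_M}{\phi}|\le CA\,(|z|+\|M\|_2)\sqrt{nL^{k}/d^k}.
\]
When \(\kappa_0=0\), we may replace \(\|M\|_2\) by \(\|f_M\|\).
\end{enumerate}
\end{thm}

\begin{proof}
Work on the event of Lemma \ref{mem}. If \(z=0\) then \(M=0\), so assume \(z\neq0\).

Let \(\rho_h=|\ip{g_h}{\phi}|\). By Lemma \ref{lucky} and Markov's inequality, with probability at least \(1-\sum_{q\ge2}(2A)^{-q}\ge1-1/A\),
\[
\Big(\frac1H\sum_h\rho_h^q\Big)^{1/q}\le CA(q/d)^{k/2}\quad\text{for all integers }2\le q\le L+3.
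\]
H\"older's inequality with \(q=\lceil r(s)\rceil+1\), for which \((H/s)^{1/q}\le e\), then gives
\begin{equation}\label{top}
\sum_{i\le s}\rho_{(i)}\le CA\,s\,(r(s)/d)^{k/2}\qquad(1\le s\le H).
\end{equation}
By rearrangement, \(|\ip{f_M}{\phi}|\le\sum_iM_{(i)}\rho_{(i)}\). We split this sum at \(i=4n\).

\emph{The smaller weights.} Let \(s_j=2^jn\) for \(0\le j\le J\), where \(J\) is maximal with \(4s_J\le H\). Put \(\mu_j=M_{(4s_j)}\), \(\mu_{J+1}=0\) and \(\Delta_j=\mu_j-\mu_{j+1}\ge0\). We claim that
\begin{equation}\label{budget}
\Lambda:=\sum_{j=0}^J\frac{\Delta_js_j}{B(s_j)}\le2.
\end{equation}
Suppose not. Let \(M^j\) be the memorizer from Lemma \ref{mem} at scale \(s_j\), with support \(S_j\). The convex combination
\[
M'=\frac1\Lambda\sum_j\frac{\Delta_js_j}{B(s_j)}M^j
\]
interpolates \(z\), and \(|M'_h|\le\frac12\sum_j\Delta_j\mathbf 1\{h\in S_j\}\). In particular \(|M'_h|\le\mu_j/2\) outside \(S_0\cup\dots\cup S_{j-1}\).

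Note that \(|S_0\cup\dots\cup S_j|<4s_j\). So \(M'_{(i)}=0\) for \(i\ge4s_J\). For any other \(i\), take the least \(j\) with \(i<4s_j\). Then \(i>|S_0\cup\dots\cup S_{j-1}|\), so
\[
M'_{(i)}\le\mu_j/2\le M_{(i+1)}/2.
\]
Monotonicity gives \(R(M')<R(M)\), a contradiction. This proves \eqref{budget}.

Every \(i>4n\) lies in some interval \((4s_j,8s_j]\), so
\begin{equation}\label{layers}
M_{(i)}\le\sum_j\Delta_j\mathbf 1\{i\le8s_j\}\qquad(i>4n).
\end{equation}
The \(8s\) largest \(\rho_h\) sum to at most eight times the \(s\) largest. Combining \eqref{top}, \eqref{budget} and \eqref{layers},
\begin{align*}
\sum_{i>4n}M_{(i)}\rho_{(i)}&\le CA\sum_j\Delta_js_j\,(r(s_j)/d)^{k/2}\\
&\le CA\max_jB(s_j)\,(r(s_j)/d)^{k/2}\\
&\le CA\,|z|\sqrt{nL^{k-1}/d^k}.
\end{align*}

\emph{The largest weights.} Let \(\Sigma=\sum_{i\le4n}M_{(i)}\). By \eqref{top} with \(s=1\), these weights contribute at most \(CA\,\Sigma\,(L/d)^{k/2}\).

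Suppose \(R\) is convex. Averaging over permutations and sign changes shows that any vector with \(4n\) entries equal to \(\pm\Sigma/(4n)\), and the rest zero, has penalty at most \(R(M)\). The same then holds on the convex hull of these vectors, which is
\[
\{v:\|v\|_1\le\Sigma,\ \|v\|_\infty\le\Sigma/(4n)\}.
\]
If \(\Sigma\ge2B(4n)\), this set contains twice the memorizer at scale \(4n\). That memorizer would have penalty at most \(R(M)/2<R(M)\), which is impossible. Since \(r(4n)\ge cL\) by \eqref{regime}, we get \(\Sigma\le C|z|\sqrt{n/L}\). This proves (a).

In general \(\Sigma\le2\sqrt n\|M\|_2\), which proves the bound in (b). Together with \eqref{budget} and \eqref{layers}, it also gives \(\|M\|_1\le C\sqrt n(\|M\|_2+|z|)\). If \(\kappa_0=0\), Lemma \ref{orth} with \(K=2/\delta\) yields
\[
\|f_M\|^2\ge c\|M\|_2^2-Cn^{-1}(\|M\|_2^2+|z|^2).
\]
Hence \(\|M\|_2\le C(\|f_M\|+|z|)\).
\end{proof}

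Because the statement is uniform in \(R\), tuning the penalty does not help, even with knowledge of the target.

To turn it into a test error, take any target with \(\|f^*\|=O(1)\) and let \(\phi\) be proportional to \(P_{\ge k}f^*\). Then \(\|f_M-f^*\|\ge\ip{f^*-f_M}{\phi}\). If \(|z|=O_P(1)\) and \(n=o(d^k/L^{k-1})\), every convex penalty therefore has
\begin{equation}\label{risk}
\|f_M-f^*\|\ge\|P_{\ge k}f^*\|-o_P(1).
\end{equation}
If \(\kappa_0=0\) and \(n=o(d^k/L^k)\), the same holds for every monotone penalty. Here we use that \eqref{risk} is trivial when \(\|f_M\|>2\|f^*\|\).

\section{Reaching the Limit with an Elastic Net}

Is the factor \(L^{k-1}\) really available? It is, whenever the target depends on few directions. Let
\begin{equation}\label{target}
y=f^*(x)+\xi,\qquad f^*(x)=\tau(\sqrt d\,Ux).
\end{equation}
Here \(U\) has a fixed number of orthonormal rows and \(\tau\) is a fixed measurable function of polynomial growth. The noise \(\xi\) is independent and centered, with a fixed law having all moments. In particular the label vector has \(|y|=O_P(1)\).

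Let \(\tilde\sigma(v)=\E\,\sigma(v+G)\) for a standard Gaussian \(G\). To express degree \(k\) we assume that
\begin{equation}\label{express}
\kappa_0>0,\qquad\text{or}\qquad\tilde\sigma^{(j)}(0)\ne0\ \text{ for all }j\le k.
\end{equation}
Deep ReLU features satisfy the first condition, and a generically shifted ReLU satisfies the second.

\begin{thm}\label{upper}
Fix \(k\ge1\) and assume \eqref{target} and \eqref{express}. Suppose \(H\ge d^{k+\delta}\) and \(nL^{k-1}/d^k\to\infty\). Let
\[
R(M)=(L/d)^{k/2}\|M\|_1+H^\eta\|M\|_2,\qquad\eta=\frac{\delta}{4(k+\delta)}.
\]
Let \(A\to\infty\) slowly enough that \(A\le\log d\) and \(A^2=o(nL^{k-1}/d^k)\). Then every \(M\) that minimizes the squared training error subject to \(R(M)\le A\) satisfies
\[
\|f_M-f^*\|^2\le\|P_{>k}f^*\|^2+o_P(1).
\]
\end{thm}

The estimator does not use \(U\). If ties are broken by \(R\), it is selected against the labels, so it is one of the estimators covered by Theorem \ref{lower}.

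Here is the construction behind it. For a unit vector \(\theta\), translating \(W_1\) by \(t\theta\) and \(b\) by \(b_0\) is the same as reweighting by
\[
D_t(\omega)=\exp\big(t\,\theta\cdot W_1-t^2/2+b_0b-b_0^2/2\big).
\]
With \(\beta=\sqrt{\kappa_0}\,b_0\), we have
\begin{equation}\label{tilt}
\E[D_t\,g_\omega(x)]=\tilde\sigma(\beta+\sqrt{\kappa_1}\,t\,\theta\cdot x),\qquad\|D_t\|_{L^q}=e^{(q-1)(t^2+b_0^2)/2}.
\end{equation}
Finite differences in \(t\) produce powers of \(\theta\cdot x\). Longer steps need smaller coefficients, and \(H\) samples can reproduce the reweighting as long as \(t^2\) is a small multiple of \(L\). The appendix completes the proof.

\section{The Exchange Rate Between Width and Data}

Under the hypotheses of both theorems, if
\[
\frac{d^k}{L^{k-1}}\ll n\ll\frac{d^{k+1}}{L^{k}},
\]
then the best squared test error among models selected against the labels by a convex penalty is \(\|P_{>k}f^*\|^2+o_P(1)\). For a polynomial \(\tau\) of degree \(k\ge2\), this reads as follows.
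\begin{itemize}
\item At any polynomial width \(H\ge d^{k+\delta}\), the threshold for learning is \(n\asymp d^k/(\log d)^{k-1}\).
\item At width \(\exp(d^\nu)\) with \(0<\nu<1\), it is \(n\asymp d^{\,k-\nu(k-1)}\). This runs from the kernel rate \(d^k\) to the feature learning rate \(d\).
\item With \(n=d^{k-\epsilon}\) examples and \(0<\epsilon<k-1\), the threshold width is \(\log H\asymp d^{\epsilon/(k-1)}\). Width \(d^{k+\delta}\) is already enough to approximate the same target.
\end{itemize}

Widths below \(n^{1+\delta}\) are covered by the familiar dimension count when \(H=o(d^k)\). If \(\Pi\) projects onto the span of the features, then \(\E\Pi\) commutes with rotations and has trace at most \(H\). So \(\E\|\Pi\phi\|^2\le CH/d^k\), and \eqref{risk} holds for every \(M\).

Some cases remain open. For nonconvex penalties our two bounds differ by a factor of \(L\), and when \(\kappa_0>0\) the lower bound also needs \(\|M\|_2\) to be bounded. We do not treat widths \(\exp(d^{1-o(1)})\) and above, or penalties that inspect the frozen weights. The lower bound concerns minimizers, and makes no claim about intermediate iterates of an optimizer.

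\appendix
\section{Appendix}

Besides Gaussian concentration and the usual Rademacher tools, we use three standard facts.
\begin{itemize}
\item[(F1)] A degree \(j\) polynomial \(Q\) of Gaussians has \(\|Q\|_{L^q}\le(q-1)^{j/2}\|Q\|_{L^2}\) for \(q\ge2\). On the sphere, \(\|Q\|_{L^4}\le C_j\|Q\|_{L^2}\), uniformly in \(d\) \cite{beckner}.
\item[(F2)] Let \(I+\Gamma\) be the Gram matrix of \(s\) independent uniform unit vectors. If \(s\le d\), then with probability at least \(1-2e^{-ct^2}\) we have \(\|\Gamma\|\le2\epsilon+\epsilon^2\), where \(\epsilon=(C\sqrt s+t)/\sqrt d\). If \(s\ge d\), then \(\E\|I+\Gamma\|\le Cs/d\) \cite[Theorems 5.58 and 5.39]{vershynin}.
\item[(F3)] Draw \(H\) i.i.d.\ points in \(\R^n\). With probability at least \(1-1/H\), every union of two halfspaces contains at least a fraction \(p/2-CnL/H\) of them, where \(p\) is its probability. This follows from the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{bbl}.
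\end{itemize}

We also record two properties of \(Z\). The operator norm is submultiplicative under entrywise products. So, applying \(\bar\kappa\) entrywise to a real or complex matrix,
\begin{equation}\label{schur}
\|\bar\kappa(\Gamma)\|\le\|\Gamma\|\qquad\text{when }\|\Gamma\|\le1.
\end{equation}
Next, the integral operator with kernel \((x\cdot x')^j\) has norm \(1/d\) for \(j=1\), and norm at most \(\E|x\cdot x'|^j\le1/d\) for \(j\ge2\). Hence \(Z\in L^2\) is a \(d^{-1/2}\)-Lipschitz function of the Gaussian weights. Since \(\E\|Z\|^2=1\), concentration gives
\begin{equation}\label{Z}
\Pr(\|Z\|>1+t)\le e^{-dt^2/2},\qquad\text{while}\quad\|P_{\ge1}g_\omega\|\le\|g_\omega-\sigma_b(0)\|\le\|Z\|.
\end{equation}

The following estimate is used for both Lemma \ref{lucky} and Lemma \ref{tail}.

\begin{lem}\label{dec}
Suppose \(|\psi_i(t)|\le D_ie^{t^2/8}\) for \(i\le s\). The function
\[
\Psi(E)=\E_{X\sim N(0,I+E)}\prod_i\psi_i(X_i)
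\]
extends holomorphically to complex symmetric \(E\) with \(\|E\|\le1/4\). If \(\nu\ge0\) of the \(\psi_i\) are orthogonal, under \(N(0,1)\), to all polynomials of degree less than \(m\), then
\[
|\Psi(E)|\le(4\|E\|)^{m\nu/2}\prod_i(2D_i).
\]
\end{lem}

\begin{proof}
Define the extension by the formula for the Gaussian density. We have \(|\det(I+E)|\ge(3/4)^s\), and \(\operatorname{Re}\,t^\top(I+E)^{-1}t\ge\frac23\|t\|_2^2\) for real \(t\). So the integral is holomorphic, and each coordinate contributes a factor of at most \(D_i\sqrt{4/3}\sqrt{12/5}<2D_i\).

The \(l\)th derivative at \(\zeta=0\) of the density of \(N(0,I+\zeta E)\) is the standard density times a polynomial of degree at most \(2l\). If \(2l<m\nu\), each monomial has degree less than \(m\) in one of the \(\nu\) special coordinates, and contributes zero. So \(\zeta\mapsto\Psi(\zeta E)\) vanishes to order at least \(m\nu/2\). Now apply the Schwarz lemma on the disc \(|\zeta|\le1/(4\|E\|)\).
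\end{proof}

\begin{proof}[Proof of Lemma \ref{lucky}]
Round \(q\) up to an even integer and fix an integer \(m\ge2k+4/\delta\). We bound the contribution of \(\phi'=P_{\ge m}\phi\), and then that of each degree \(k\le j<m\).

\emph{High degrees.} Condition on \(b\), and take \(D=C(1+|b|)\). With fresh uniform points \(x'_1,\dots,x'_q\) whose Gram matrix is \(I+\Gamma\),
\[
\E_Z\ip{g_\omega}{\phi'}^q=\E_{x'}\Big[\Phi(\Gamma)\prod_i\phi'(x'_i)\Big],\qquad\Phi(\Gamma)=\E_Z\prod_i\sigma_b(Z(x'_i)).
\]
H\"older's inequality gives \(|\Phi|\le(CD\sqrt q)^q\). By Lemma \ref{dec} and \eqref{schur}, \(\Phi\) extends holomorphically to \(\|\Gamma\|\le1/4\), with bound \((2D)^q\). Cauchy's estimate shows that its homogeneous Taylor polynomials obey \(|\Phi_l(\Gamma)|\le(2D)^q(4\|\Gamma\|)^l\) for all \(\Gamma\). Therefore
\[
\Big|\Phi(\Gamma)-\sum_{l<mq/2}\Phi_l(\Gamma)\Big|\le(CD\sqrt q)^q(8\|\Gamma\|)^{mq/2}.
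\]
For \(\|\Gamma\|\le1/8\) this follows by summing the tail of the series. For \(\|\Gamma\|>1/8\) it follows from the triangle inequality.

If \(l<mq/2\), each monomial of \(\Phi_l\) has degree less than \(m\) in some \(x'_i\), so it integrates to zero against \(\phi'(x'_i)\). Only the remainder contributes. By (F2), \(\E\|\Gamma\|^{mq}\le(Cq/d)^{mq/2}\). Cauchy--Schwarz and \(\E D^q\le(C\sqrt q)^q\) now give
\[
\|\ip{g_\omega}{\phi'}\|_{L^q}\le Cq\,(q/d)^{m/4}\le C(q/d)^{k/2}.
\]

\emph{Degree \(j\).} We compare a random rotation with a Gaussian matrix, a device found in \cite{mp,eklm}. Identify degree \(j\) harmonics with traceless symmetric tensors. The two inner products agree up to a scalar. Let \(\alpha,\alpha'\) be unit tensors of this kind.

Let \(X=OS\) be the polar decomposition of a \(d\times d\) standard Gaussian matrix, so that \(O\) is Haar distributed and independent of \(S\succeq0\). The operator \(\E S^{\otimes j}\) commutes with rotations. Traceless tensors form an irreducible component of multiplicity one in the symmetric tensors, so it acts on them as a scalar \(\vartheta\). Testing on \(v^{\otimes j}\) with \(v=(e_1+\mathrm ie_2)/\sqrt2\),
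\[
\vartheta=\E(v^*Sv)^j\ge(\E\operatorname{tr}S/d)^j\ge(d/3)^{j/2}.
\]
The last step is H\"older's inequality with \(\E\operatorname{tr}S^2=d^2\) and \(\E\operatorname{tr}S^4\le3d^3\).

Now \(\vartheta\ip{\alpha}{O^{\otimes j}\alpha'}=\E[\ip{\alpha}{X^{\otimes j}\alpha'}\mid O]\). Wick's formula gives \(\E\ip{\alpha}{X^{\otimes j}\alpha'}^2=j!\), since any pairing within one copy takes a trace of \(\alpha\). By Jensen's inequality and (F1),
\[
\|\ip{\alpha}{O^{\otimes j}\alpha'}\|_{L^q}\le C(q/d)^{j/2}.
\]
The law of \(g_\omega\) is rotation invariant, so we may rotate it by an independent \(O\). Conditioning on \(\omega\) and then using \eqref{Z},
\[
\|\ip{g_\omega}{P_j\phi}\|_{L^q}\le C(q/d)^{j/2}\,(\E\|Z\|^q)^{1/q}\le C(q/d)^{k/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{orth}]
For \(h\ne h'\), condition on \(g_{h'}\) and apply Lemma \ref{lucky} and \eqref{Z} with \(q=L\). This gives \(\|\ip{g_h}{P_{\ge m}g_{h'}}\|_{L^q}\le Cd^{-\delta m/2}\). Since \((H^2)^{1/L}=e^2\), the expected maximum over all pairs has the same bound. Taking \(m>2K/\delta\) and expanding the square proves the first claim. The second follows from \eqref{Z} and a union bound.

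Let \(\kappa_0=0\), and let \(\hat\sigma_l\) be the normalized Hermite coefficients of \(\sigma\). As \(\sigma\) is not a polynomial, \(\hat\sigma_l\neq0\) for some \(l\ge m\). The kernel \(\E\,g_\omega(x)g_\omega(x')=\sum_j\hat\sigma_j^2\kappa(x\cdot x')^j\) dominates \(\hat\sigma_l^2\kappa_1^l(x\cdot x')^l\) as an operator.

On harmonics of degree \(l\), the kernel \((x\cdot x')^l\) has eigenvalue \(l!/\prod_{i<l}(d+2i)\), with multiplicity \((1+o(1))d^l/l!\). Taking traces, \(\E\|P_{\ge m}g_\omega\|^2\ge c\). This norm is \(d^{-1/2}\)-Lipschitz in \(\omega\), so it exceeds a smaller constant for all \(H\) neurons with probability at least \(1-He^{-cd}\).
\end{proof}

\begin{proof}[Proof of Lemma \ref{tail}]
Apply (F2) with \(t=C\sqrt{d^{1-\delta}\log n}\) and take a union bound. With probability \(1-o(1)\), every set of at most \(13d^{1-\delta}\) inputs has \(4\|\Gamma\|\le d^{-\delta/3}\). Fix such inputs and an integer \(m\ge30/\delta^2\). By \eqref{schur}, Lemma \ref{dec} applies to the variables \(Z_i=Z(x_i)\) on each of these sets, with \((4\|E\|)^{m/2}\le\varepsilon:=n^{-5}\).

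Since \(\sigma_0\) is not a polynomial, Hahn--Banach gives a \(\psi:\R\to[-1,1]\) that is orthogonal to polynomials of degree less than \(m\) and has \(\mu:=\E[\psi(G)\sigma_0(G)]>0\). Condition on any \(b\) with \(|b|\le\mu/2\), an event of constant probability. Then \(\mu(b):=\E[\psi(G)\sigma_b(G)]\ge\mu/2\). Writing \(\psi_S=\prod_{i\in S}\psi(Z_i)\), for \(|S|\le12r\) we have
\begin{equation}\label{bias}
|\E\psi_S|\le(2\varepsilon)^{|S|},\qquad|\E[\psi_S\,\sigma_b(Z_i)]|\le C(2\varepsilon)^{|S\setminus\{i\}|}.
\end{equation}

\emph{The reweighting.} Let \(u\in K_r\). Starting from singletons, merge blocks of indices for as long as every block \(I\) keeps \(\|u_I\|_2\le1\). At the end, at most one block has \(\|u_I\|_2^2\le1/2\), so there are at most \(3r\) blocks. Define the truncated Riesz product
\[
Q_u(t)=\prod_I\Big(1+\sum_{i\in I}u_it_i+\sum_{i<j\in I}u_iu_jt_it_j\Big).
\]
On \(\{\pm1\}^n\), each factor equals \(\frac12[(1+\sum_{i\in I}u_it_i)^2+1-\|u_I\|_2^2]\ge0\). Under uniform signs it has mean \(1\) and mean square at most \(5/2\).

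So \(Q_u\) is multilinear of degree at most \(6r\), with constant term \(1\), linear coefficients \(u_i\), and all coefficients at most \(1\) in size. The multilinear polynomial \(\tilde Q\) that agrees with \(Q_u^2\) on \(\{\pm1\}^n\) has degree at most \(12r\). Its coefficients are bounded by its mean, which is at most \((5/2)^{3r}\le16^r\).

A multilinear polynomial at a point of \([-1,1]^n\) is an average of its values at the vertices. Hence \(Q_u\ge0\) and \(Q_u^2\le\tilde Q\) on \([-1,1]^n\). Put \(a_u=Q_u(\psi(Z_1),\dots,\psi(Z_n))\ge0\). Since \(\sum_{S\ne\emptyset}(2\varepsilon)^{|S|}=O(n\varepsilon)\), \eqref{bias} gives
\[
\E a_u\le2,\qquad\E a_u^2\le2\cdot16^r,\qquad\E[a_u\sigma_b(Z_i)]=\E\sigma_b(G)+\mu(b)u_i+O(n\varepsilon).
\]

Let \(F=\sum_i\lambda_i\sigma_b(Z_i)\) and \(N=N_r(\lambda)\). Note that \(N\ge\|\lambda\|_2\). Choose \(u\) with \(\lambda\cdot u=N\), and set \(a=a_u+a_{-u}\). For large \(d\),
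\[
\E[a|F|]\ge\E[(a_u-a_{-u})F]\ge\mu N-Cn\varepsilon\|\lambda\|_1\ge\mu N/2.
\]
Since \(\E a\le4\), the event \(|F|<\mu N/16\) contributes at most \(\mu N/4\). By H\"older's inequality,
\begin{equation}\label{holder}
\mu N/4\le3\cdot4^r\,\|F\|_{L^4}\Pr(|F|\ge\mu N/16)^{1/4}.
\end{equation}

\emph{The fourth moment.} Split \(\sigma_b\) into its Hermite expansion below degree \(m\) and the remainder. Both have polynomial growth, uniformly in our range of \(b\). Write \(F=F_<+F_\ge\) accordingly.

Expand \(\E F_\ge^4\). By Lemma \ref{dec}, terms in which some index appears exactly once total at most \(C\varepsilon\|\lambda\|_1^4\le C\|\lambda\|_2^4\). The remaining terms also total at most \(C\|\lambda\|_2^4\). Applying (F1) to \(F_<\), we obtain
\[
\|F\|_{L^4}\le C(\|F_<\|_{L^2}+\|\lambda\|_2)\le C(\|F\|_{L^2}+N).
\]
If \(\|F\|_{L^2}\ge N\), the Paley--Zygmund inequality gives \(\Pr(|F|\ge N/2)\ge c\). Otherwise \(\|F\|_{L^4}\le CN\), and \eqref{holder} gives \(\Pr(|F|\ge\mu N/16)\ge c\,4^{-4r}\). Averaging over \(b\) finishes the proof.
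\end{proof}

\begin{proof}[Proof of Lemma \ref{mem}]
Write \(F_h(\lambda)=\sum_i\lambda_ig_h(x_i)\). Condition on inputs as in Lemma \ref{tail}, and apply (F3) to the vectors \((g_h(x_i))_i\). By \eqref{regime}, \(nL/H\le LH^{-\delta/2}=o(H^{-\delta/4})\). So for all \(\lambda\) and all \(1\le r'\le\delta L/(4C_0)\), at least \(e^{-C_0r'}H\) neurons have \(|F_h(\lambda)|\ge cN_{r'}(\lambda)\).

Given \(s\), let \(r=r(s)\le L\) and \(r'=\max\{1,\delta r/(4C_0)\}\). Then \(e^{-C_0r'}H\ge e^{-C_0}s\) and \(N_{r'}\ge\sqrt{r'/r}\,N_r\). So the mean of the \(s\) largest \(|F_h(\lambda)|\) is at least \(cN_r(\lambda)\).

That mean is the support function of the convex set
\[
\{(f_M(x_i))_i:\ \|M\|_1\le1,\ \|M\|_\infty\le1/s\},
\]
which therefore contains \(cK_r\). We have \(\|z\|_2\le\sqrt n\,|z|\). Since \(r\le n^{1-\delta}\), we also have \(\|z\|_\infty\le n^{\delta/2}|z|\le\sqrt{n/r}\,|z|\). Thus \(z\in\sqrt{n/r}\,|z|\,K_r\), and an interpolant with the stated norms exists.

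Among interpolants with \(\|M\|_\infty\le B(s)/s\), take an extreme point of the set minimizing \(\|M\|_1\). Suppose more than \(n\) entries had \(0<|M_h|<B(s)/s\). Then some direction supported on them would preserve interpolation. The \(\ell_1\) norm is locally affine in that direction, hence locally constant by optimality, contradicting extremality. At most \(s\) further entries can be nonzero, so the support has size at most \(n+s\le2s\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Note that \(n\ge d\) for large \(d\).

\emph{A good last layer is feasible.} \(P_{\le k}f^*\) is invariant under orthogonal maps fixing the rows of \(U\), so it is a polynomial of degree at most \(k\) in \(\sqrt d\,Ux\). Its coefficients are bounded, because its norm is bounded and the moments of \(\sqrt d\,Ux\) converge to those of a standard Gaussian. By polarization, it is a combination, with bounded coefficients, of boundedly many powers \(v^j\). Here \(j\le k\) and \(v=\sqrt d\,\theta\cdot x\) for unit vectors \(\theta\).

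The function \(\tilde\sigma\) is analytic and is not a polynomial, since its derivatives at \(0\) are the Hermite coefficients of \(\sigma\) up to scaling. By \eqref{express} we can fix \(b_0\) so that \(\tilde\sigma^{(j)}(\beta)\ne0\) for all \(j\le k\). Take \(t^2=2\eta L/(3k^2)\) and \(\gamma=t\sqrt{\kappa_1/d}\to0\), and put
\[
w_j=\frac1{\gamma^j\tilde\sigma^{(j)}(\beta)}\sum_{l=0}^j(-1)^{j-l}\binom jlD_{lt}.
\]
All derivatives of \(\tilde\sigma\) of positive order are bounded. So \eqref{tilt} and Taylor's theorem give \(\E[w_jg_\omega(x)]=v^j+O(\gamma|v|^{j+1})\). Combining the powers yields a function \(w(\omega)\) with
\[
\|\E[wg_\omega]-P_{\le k}f^*\|=o(1),\qquad\|w\|_{L^1}\le C(d/L)^{k/2},\qquad\|w\|_{L^4}\le Cd^{k/2}H^\eta\le CH^{1/2-\eta}.
\]
The last inequality uses \(H\ge d^{k+\delta}\).

Let \(M^\circ_h=w(\omega_h)/H\). Then \(\E R(M^\circ)\le C\), and
\[
\E\|f_{M^\circ}-\E[wg_\omega]\|^2\le C\|w\|_{L^4}^2/H\to0.
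\]
So \(M^\circ\) is feasible with probability \(1-o(1)\). It is independent of the data, so its mean squared training error is \(V+o_P(1)\), where \(V=\|P_{>k}f^*\|^2+\E\xi^2\). The minimizer \(M\) does at least as well.

\emph{The truncated loss generalizes.} Let \(\bar g_h=g_h-\sigma_{b_h}(0)\), and let \(\epsilon_i\) be random signs. If \(\mathcal G\) is the Gram matrix of the inputs, the vector \((Z(x_i))_i\) has covariance \(\bar\kappa(\mathcal G)\). Its norm is at most \(\|\mathcal G\|\), because entrywise multiplication by a correlation matrix is a contraction.

Given the inputs, use \(H^{1/L}=e\), Khintchine's inequality and Gaussian concentration to get
\[
\E\max_h\Big|\frac1n\sum_i\epsilon_i\bar g_h(x_i)\Big|
\le C\sqrt{\frac Ln}\,\Big(\E\Big[\frac1n\sum_iZ(x_i)^2\Big]^{L/2}\Big)^{1/L}
\le C\sqrt{\frac Ln}\Big(1+\sqrt{\frac{L\|\mathcal G\|}n}\Big).
\]
By (F2), this averages to at most \(C\sqrt{L/n}\). The class \(\{\sum_hM_h\bar g_h:R(M)\le A\}\) therefore has expected Rademacher complexity at most
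\[
CA\,(d/L)^{k/2}\sqrt{L/n}=o(1).
\]

What remains of \(f_M\) is the constant \(\sum_hM_h\sigma_{b_h}(0)\). Since \(\max_h|b_h|=O_P(\sqrt L)\), with probability \(1-o(1)\) it lies in \([-d^k,d^k]\) for all feasible \(M\). Round it to a grid of mesh \(1/d\).

For fixed \(T\), the loss \(\min\{(f-y)^2,T^2\}\) is bounded and Lipschitz. Given the neurons, apply symmetrization, contraction and the bounded differences inequality at each grid point. The union bound costs \(O(T^2\sqrt{\log d/n})=o(1)\). Hence
\begin{equation}\label{trunc}
\E_{x,y}\min\{(f_M(x)-y)^2,T^2\}\le V+o_P(1).
\end{equation}

\emph{Removing the truncation.} Feasibility gives \(\|M\|_2\le AH^{-\eta}\) and \(\|M\|_1\le Ad^{k/2}\). By Lemma \ref{orth} with \(K=k+1\), there is a fixed \(m\) with \(\|P_{\ge m}f_M\|=o_P(1)\). So \eqref{trunc} also holds for the polynomial \(Q=P_{<m}f_M\).

Markov's inequality then gives \(\Pr_x(|Q|>2T)\le C/T^2\), with probability \(1-o(1)\). On the other hand, (F1) and Paley--Zygmund give \(\Pr_x(|Q|\ge\|Q\|/2)\ge c\). Taking \(T\) to be a large constant shows \(\|Q\|\le C\), and then \(\E_{x,y}(Q-y)^4\le C\) by (F1). For every fixed \(T\) we conclude
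\[
\E_{x,y}(Q-y)^2\le V+C/T^2+o_P(1).
\]
Letting \(T\) grow and subtracting \(\E\xi^2\) proves the theorem.
\end{proof}

\end{document}
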